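# Fixed $T$ Estimation with Interactive Fixed Effects when Global Identification Can Fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $T$ fixed and up to $R$ factors, the transformed principal component estimator of Higgins (2021) is known to be consistent when every combination of the transformed regressors has rank above $2R$. This paper treats ranks $\rho$ with $R<\rho\le 2R$. These arise when there are at most two periods per factor and, however long the panel, in standard designs with a predetermined covariate. Deflating the objective function is shown to give $N$ estimates whose errors have a *product* of order $n^{-1/2}$, uniformly over weak and strong factors. For strictly exogenous covariates of full rank ($\rho=T$), and for a single predetermined covariate, $N=\lfloor\rho/(\rho-R)\rfloor$. In both cases, with serial correlation unrestricted, no shorter list is uniformly consistent and no list of fixed length beats the worst-case rate $n^{-1/(2N)}$. If a lagged outcome joins the exogenous covariates, $T\ge R+2$ and a relevance condition holds, the shortest list and the reciprocal of the optimal exponent are both of order $(T/(T-R))^2$.

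## 1 Introduction

This paper asks what a short panel with interactive effects reveals about regression coefficients when global identification is not assumed. For $t=1,\dots,T$, outcomes satisfy

$$y_t=\sum_{\kappa=1}^p\theta^0_\kappa z_{\kappa t}+\Lambda f_t+\varepsilon_t, \tag{1.1}$$

where $y_t$, the regressors $z_{\kappa t}$ and the errors $\varepsilon_t$ are $n\times1$ vectors. The loadings $\Lambda$ and factors $f_t$ are unobserved and may be related to the regressors in any way. The econometrician knows an upper bound $R$ on the number of factors, and $T$ stays fixed as $n$ grows.

Removing the factor term leads to nonlinear moment conditions, as in Holtz-Eakin, Newey and Rosen (1988), Ahn, Lee and Schmidt (2013) and Robertson and Sarafidis (2015). Consistency requires these to have one solution, and Hayakawa (2016) shows that they can have several. Further structure helps. Pesaran (2006) restricts how the factors enter the regressors. Hayakawa and Yamagata (2026) obtain local identification from a model for the error covariances. Bai and Mones (2026) prove that an autoregression without covariates is globally identified for almost every factor path, given serially uncorrelated errors, a known number of factors and $T\ge2R+2$.

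Higgins (2021) avoids such structure by projecting the model on the column space of the covariates and applying the principal component (PC) estimator of Bai (2009). Related projections appear in Chamberlain (1984) and Phillips and Williams (2024). Uniqueness then comes from a condition adapted from Moon and Weidner (2015). When there may be $R$ factors, it requires every nonzero combination of the transformed regressors to have rank above $2R$.

This condition excludes all panels with $T\le2R$. It also obstructs the extension to predetermined covariates that Higgins leaves open. A covariate which loads on the factors and has an AR(1) idiosyncratic part has limiting rank at most $R+1$ once it is projected on its own past, whatever $T$ is.

The present paper lowers the required rank from $2R+1$ to $R+1$. The coefficients then need not be point identified, so the estimator is a short list $\hat\theta_1,\dots,\hat\theta_N$, whose first entry is the transformed PC estimator. There are three results.

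1. Under a rank condition on observed matrices and weak cross-sectional dependence, Theorem 1 gives an explicit $N$ for which
$$\prod_{j=1}^N\|\hat\theta_j-\theta^0\|=O_p(n^{-1/2}).$$
Some entry is therefore always within $O_p(n^{-1/(2N)})$ of the truth. That entry is $\sqrt n$ consistent when the others stay away from the truth.

2. Theorem 2 shows that both the length and the worst-case rate are optimal for strictly exogenous covariates and for one predetermined covariate. With a lagged outcome, it determines the length and the exponent up to absolute constant factors. The lower bounds for predetermined and lagged regressors use the fact that serial correlation is unrestricted.

3. Theorem 3 considers strictly exogenous covariates under random sampling, with a lagged outcome allowed if some covariate has a nonzero coefficient. Overidentification then implies global identification and $\sqrt n$ consistency, for every factor path and almost every projection of the loadings and initial condition on the covariates. In particular, $T\ge R+2$ is enough.

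Rates slower than $\sqrt n$ are familiar from models with singular information (Sargan, 1983; Rotnitzky et al., 2000), and lists of estimates are used in robust learning (Charikar, Steinhardt and Valiant, 2017). The contribution here is to find how many solutions, and how slow a rate, interactive effects can produce.

**Outline**: Section 2 defines the estimator. Sections 3, 4 and 5 present the three theorems. Section 6 covers confidence sets and low rank covariates, and Section 7 concludes. Proofs are in the appendices.

**Notation**: $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $M_A$ projects orthogonally to its columns. The constant $C$ may change between appearances but never depends on $n$.

## 2 Estimation Approach

### 2.1 Transformation

Choose a date $t_0$ and an $n\times m$ matrix $\mathcal W$ of instruments, of full column rank, that are valid for periods $t\ge t_0$. Following Higgins (2021), let $Q:=\mathcal W(\mathcal W^\top\mathcal W)^{-1/2}$ and define

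$$A_0:=\frac{Q^\top(y_{t_0},\dots,y_T)}{\sqrt n},\qquad A_\kappa:=\frac{Q^\top(z_{\kappa t_0},\dots,z_{\kappa T})}{\sqrt n}.$$

Write $\delta\cdot A:=\sum_{\kappa=1}^p\delta_\kappa A_\kappa$ and $A(\theta):=A_0-\theta\cdot A$. With $\tilde\Lambda:=Q^\top\Lambda$, $F:=(f_{t_0},\dots,f_T)^\top$ and $\tilde\varepsilon:=Q^\top(\varepsilon_{t_0},\dots,\varepsilon_T)$, the model becomes

$$A(\theta^0)=n^{-1/2}\tilde\Lambda F^\top+n^{-1/2}\tilde\varepsilon. \tag{2.1}$$

Three cases receive particular attention.

- **Case SE (strictly exogenous).** There are $K$ covariates, held in $n\times T$ matrices $X_k$, and $\theta=\beta$. Here $t_0=1$ and $\mathcal W=\mathcal X:=(X_1,\dots,X_K)$.
- **Case DY (dynamic).** The regressor $y_{t-1}$ is added to Case SE, $y_0$ is observed, and $\theta=(\alpha,\beta^\top)^\top$.
- **Case PD (predetermined).** There is one covariate $x_t$, and $\mathcal W=(x_1,\dots,x_{t_0})$.

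In Case DY, let $H:=\mathcal X^\top\mathcal X/n$ and $\hat\Pi:=(\mathcal X^\top\mathcal X)^{-1}\mathcal X^\top(y_0,\dots,y_T)$. Let $E_+$ and $E_-$ be the last and the first $T$ columns of $I_{T+1}$, and put $S(\alpha):=E_+-\alpha E_-$. Then

$$H^{-1/2}A(\theta)=\hat\Pi S(\alpha)-\beta\otimes I_T. \tag{2.2}$$

The same holds in Case SE if $y_0$ is dropped and $S(\alpha)$ is read as $I_T$. The $k$-th block of $T$ rows of $\hat\Pi$ is written $\hat\Pi_k$.

### 2.2 Multiple Solutions

By (2.1), $A(\theta^0)$ is close to a matrix of rank $R$. The question is how many other values of $\theta$ share this property.

Take Case SE with $K=1$ and ignore the noise. By (2.2), $\beta^0$ is an eigenvalue of $\hat\Pi$ with at least $T-R$ independent eigenvectors. A $T\times T$ matrix has at most $\lfloor T/(T-R)\rfloor$ such eigenvalues. They can also merge into Jordan blocks, and a perturbation of size $\epsilon$ can move the eigenvalue of a block of order $k$ by $\epsilon^{1/k}$ (Trefethen and Embree, 2005). This suggests that one integer governs both the number of solutions and the rate.

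In Case PD, multiple solutions occur in very ordinary designs, in the spirit of Hayakawa (2016). Let $R=1$ and

$$x_{it}=\gamma_if_t+v_{it},\qquad v_{it}=\phi v_{i,t-1}+\psi\varepsilon_{i,t-1}+e_{it},\qquad\phi\neq0.$$

Suppose that $v_{i0}$ and all the shocks have mean zero and are uncorrelated with each other and with $(\gamma_i,\lambda_i)$. For $r\le t$,

$$\mathbb E[x_{ir}(y_{it}-\beta x_{it})]=f_rf_t\big(\mathbb E[\gamma_i\lambda_i]+(\beta^0-\beta)\mathbb E[\gamma_i^2]\big)+(\beta^0-\beta)\phi^{t-r}\mathbb E[v_{ir}^2].$$

At $\beta=\beta^0+\mathbb E[\gamma_i\lambda_i]/\mathbb E[\gamma_i^2]$ the first term vanishes, and the second is explained by the single factor $\phi^t$. So whenever $\mathbb E[\gamma_i\lambda_i]\ne0$, these moment conditions have a second solution, for every $T$ and every factor path. With $R$ factors in the covariate, the same calculation shows that the limit of $A_1$ has rank at most $R+1$.

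### 2.3 Objective Function

Up to scale, the PC objective function for the transformed model is

$$\mathcal Q(\theta):=\sum_{r>R}\sigma_r^2(A(\theta)).$$

Let $\Theta\subset\mathbb R^p$ be compact with nonempty interior, and take any $\eta\in(0,1/n]$. The *deflated PC estimates* are defined recursively by

$$\hat\theta_j\in\arg\max_{\theta\in\Theta}\ \frac{\prod_{i<j}\|\theta-\hat\theta_i\|^2}{\mathcal Q(\theta)+\eta},\qquad j=1,2,\dots \tag{2.3}$$

The first estimate minimises $\mathcal Q$. Each later one looks for a good fit away from its predecessors. The constant $\eta$ ensures that the maxima exist, and the estimates are distinct.

**Remark 1.** Dividing out known solutions is a classical device in root finding (Brown and Gearhart, 1971). In approximation theory, (2.3) would be called a weighted Leja sequence (Saff and Totik, 1997).

## 3 Consistency

**Assumption MD** (Model). $\theta^0\in\Theta$ and $\operatorname{rank}(\tilde\Lambda F^\top)\le R$.

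**Assumption ER** (Error). $\|\mathbb E[\varepsilon_t\varepsilon_t^\top\mid\mathcal W]\|\le c$ for $t\ge t_0$.

The factors may be strong, weak or absent. Assumption ER holds when the errors have mean zero given the instruments and are weakly dependent across units. It leaves serial correlation free.

The next assumption involves only observed matrices, and it fixes the length $N$ of the list.

**Assumption CS** (Consistency). $\|A_\kappa\|\le c$ for $\kappa=0,\dots,p$, and one of the following holds.

(i) For some integer $\rho>R$, $\sigma_\rho(\delta\cdot A)\ge1/c$ for all unit vectors $\delta\in\mathbb C^p$. Set $N:=1$ if $\rho>2R$, and otherwise
$$N:=\left\lfloor\Big(\frac{\rho}{\rho-R}\Big)^p\right\rfloor.$$

(ii) Case SE applies, $T>R$ and $\|H^{-1}\|\le c$. Set
$$N:=\left\lfloor\frac{T}{T-R}\right\rfloor.$$

(iii) Case DY applies, $T\ge R+2$ and $\|H^{-1}\|\le c$. The matrix $B:=\hat\Pi_1E_-$ satisfies $\sigma_{T-1}(\delta_1B+\delta_2I_T)\ge1/c$ for all unit vectors $\delta\in\mathbb C^2$. Set $N:=1$ if $T\ge2R+2$, and otherwise
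$$N:=\left\lfloor\frac{T(T-1)}{(T-R)(T-R-1)}\right\rfloor.$$

Part (i) allows any mixture of exogenous, predetermined and instrumented regressors. In Case PD it says that $\sigma_\rho(A_1)\ge1/c$. Parts (ii) and (iii) exploit (2.2) to obtain lists whose length does not depend on $K$.

The condition on $B$ makes the first covariate a relevant instrument for the lagged outcome. It holds for some $c$ whenever $B$ has distinct eigenvalues. If the loadings and $y_0$ are orthogonal to the covariates, it reduces in the limit to $\beta_1^0\ne0$.

The main step is to show that $N+1$ parameter values cannot all fit well unless some of them are close together.

**Proposition 1** (Separation). *Under Assumption CS, among any $N+1$ distinct points $\theta_1,\dots,\theta_{N+1}\in\Theta$ there is one, $\theta_j$, for which*

$$\prod_{i\ne j}\|\theta_j-\theta_i\|\le C\,\mathcal Q(\theta_j)^{1/2}.$$

*The constant depends only on $c$, $\Theta$, $m$ and $T$.*

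This statement is deterministic, so it also applies to the probability limits of the $A_\kappa$. If those satisfy Assumption CS, the population moment conditions have at most $N$ solutions.

**Theorem 1** (Product of Errors). *In any sample satisfying Assumption CS,*

$$\prod_{j=1}^N\|\hat\theta_j-\theta\|\le C\,(\mathcal Q(\theta)+\eta)^{1/2}\quad\text{for all }\theta\in\Theta. \tag{3.1}$$

*Under Assumptions MD and ER, if $\mathcal E$ is the event that a given part of Assumption CS holds, then*

$$\mathbb E\Big[1_{\mathcal E}\prod_{j=1}^N\|\hat\theta_j-\theta^0\|^2\Big]\le\frac Cn. \tag{3.2}$$

*The constants depend only on $c$, $\Theta$, $m$ and $T$.*

When $N=1$ this is the $\sqrt n$ consistency of Higgins (2021). When $N>1$, the same bound covers well separated solutions, coincident solutions and all configurations in between.

**Remark 2.** The requirement $\rho>R$ cannot be dropped. If $\operatorname{rank}(\delta\cdot A)\le R$ for a real $\delta\neq0$ and $A(\theta^0)=0$, a whole line of parameter values fits exactly. Complex directions are needed as well. The matrix
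$$A(\theta)=\begin{pmatrix}1+\theta_1&\theta_2\\ \theta_2&1-\theta_1\end{pmatrix}$$
has $\operatorname{rank}(\delta\cdot A)=2$ for all real $\delta\ne0$, yet it has rank one on the entire unit circle.

**Remark 3.** The power $p$ in CS(i) is unavoidable. Let $A(\theta)$ be diagonal, with $L+p-1$ affine functions in general position each repeated $d$ times. Then $\rho=dL$. With $R=d(L-1)$ there are $\binom{L+p-1}{p}\ge L^p/p!$ exact solutions, while $N=L^p$.

## 4 Lower Bounds

A *structure* consists of a coefficient vector and a joint distribution of the variables in (1.1). Let $\mathcal P_n(c)$ contain the structures that satisfy Assumptions MD and ER and have $\Pr(\mathcal E)\ge1-c/n$. The event $\mathcal E$ refers to CS(ii), CS(iii) and CS(i) in Cases SE, DY and PD, respectively. By Theorem 1, uniformly over this class,

$$\min_{j\le N}\|\hat\theta_j-\theta^0\|=O_p\big(n^{-1/(2N)}\big). \tag{4.1}$$

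The lower bounds apply to all estimators, including those that use the untransformed data. They hold for every distribution of the covariates of the following kind.

**Assumption DS** (Design).

(i) In Cases SE and DY, $\mathbb E\|H\|\le c_0$, and the eigenvalues of $H$ lie in $[1/c_0,c_0]$ with probability at least $1-c_0/n$. Also $T>R$ in Case SE and $T\ge R+2$ in Case DY. Put $\rho:=T$.

(ii) In Case PD, $x_{it}=g_t^\top\xi_{it}$. The $g_t\in\mathbb R^\rho$ are fixed, and $(\xi_{it})_{t\le T}$ is a mean zero Gaussian martingale, i.i.d. across $i$. The vector $(x_{i1},\dots,x_{it_0})$ has a nonsingular variance, and its covariance with $(x_{it_0},\dots,x_{iT})$ has rank $\rho>R$.

Part (ii) includes a Gaussian covariate $\gamma_i^\top f_t+v_{it}$ with $\rho-1$ factors and an independent AR(1) part with coefficient $\phi\ne0$. Take $\xi_{it}=(\gamma_i^\top,\phi^{-t}v_{it})^\top$ and $g_t=(f_t^\top,\phi^t)^\top$. The rank condition holds for generic factors if $\rho\le t_0\le T-\rho+1$.

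**Theorem 2** (Lower Bounds). *Let Assumption DS hold and put $L:=\lfloor\rho/(\rho-R)\rfloor$. Let $N_*:=L$ in Cases SE and PD, and $N_*:=L^2$ in Case DY. There is a constant $c$ for which the following hold.*

*(i) For all large $n$, $\mathcal P_n(c)$ contains $N_*$ structures that give the data the same distribution. Their coefficient vectors are distinct and do not depend on $n$. In Case DY there are $T(T-1)/2$ such structures if $T=R+2$, and three if $T=2R+1$.*

*(ii) For every integer $J\geq1$ and $a\in(0,1)$ there is $c_1>0$ such that, for all large $n$ and any estimators $\tilde\theta_1,\dots,\tilde\theta_J$,*

$$\sup_{\mathcal P_n(c)}\Pr\Big(\min_{j\le J}\|\tilde\theta_j-\theta^0\|\ge c_1n^{-1/(2N_*)}\Big)\ge1-a.$$

*The structures used have independent standard normal errors in Case SE, and strictly exogenous Gaussian MA(1) errors in Case DY. In Case PD they are Gaussian, with $\mathbb E[\varepsilon_{it}\mid x_{i1},\dots,x_{it},\lambda_i]=0$.*

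In Cases SE and PD, $N_*=N$. Hence no shorter list is uniformly consistent, and no list of fixed length improves on (4.1). For example, when $\rho=R+1$ exactly $R+1$ estimates are needed and the minimax rate is $n^{-1/(2R+2)}$. A single estimate can be uniformly consistent if and only if $\rho>2R$.

In Case DY,

$$\frac14\Big(\frac{T}{T-R}\Big)^2\le N_*\le N\le2\Big(\frac{T}{T-R}\Big)^2.$$

Further exogenous covariates therefore do not lengthen the list, whereas one lagged outcome squares its length, up to a constant factor. The length $N$ is exactly optimal when $T=R+2$ or $T\ge2R+1$. With two factors, the shortest uniformly consistent lists have the following lengths.

| $R=2$ | $T=3$ | $T=4$ | $T=5$ | $T\ge6$ |
|---|---|---|---|---|
| Case SE | 3 | 2 | 1 | 1 |
| Case DY | not covered | 6 | 3 | 1 |

**Remark 4.** The constants in Theorem 2 depend on $T$. There is no conflict with the consistency of the PC estimator under predetermined regressors when both dimensions grow (Moon and Weidner, 2017).

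## 5 Asymptotic Distribution

Section 2.2 showed that multiple solutions are routine with a predetermined covariate. With strictly exogenous covariates they are exceptional once the model is overidentified. Let $x_i^\top$ be the $i$-th row of $\mathcal X$, and let $\varepsilon_i:=(\varepsilon_{i1},\dots,\varepsilon_{iT})^\top$.

**Assumption AD** (Asymptotic Distribution).

(i) The vectors $(x_i,y_{i0},\lambda_i,\varepsilon_i)$ are i.i.d. with finite fourth moments, $\mathbb E[x_i\varepsilon_i^\top]=0$, and $H_0:=\mathbb E[x_ix_i^\top]$ is nonsingular.

(ii) $F$ is a fixed $T\times R^0$ matrix of rank $R^0\le R$, and $\theta^0$ is interior to $\Theta$. In Case DY, $\beta^0\ne0$.

(iii) $T>R$ and $(T-R)(TK-R)>p$.

Part (iii) says that the rank restriction imposes more equations than there are coefficients. It holds whenever $T\ge R+2$. In Case SE it also holds when $T=R+1\ge2$ and $K\ge2$.

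Define the projection coefficients $\Gamma:=H_0^{-1}\mathbb E[x_i\lambda_i^\top]$ and $\pi_0:=H_0^{-1}\mathbb E[x_iy_{i0}]$. In Case SE, $y_{i0}$ and $\pi_0$ are omitted.

**Theorem 3** (Generic Identification). *Consider Case SE or DY under Assumption AD. For every $\theta^0$ and $F$, there is a Lebesgue null set of values of $(\Gamma,\pi_0)$ outside which the following hold.*

*(i) The point $\theta^0$ is the only zero of $\operatorname{plim}\mathcal Q$, and $\hat\theta_1-\theta^0=O_p(n^{-1/2})$.*

*(ii) If $R=R^0$, then*

$$\sqrt n(\hat\theta_1-\theta^0)\xrightarrow{d}\mathcal N\big(0,(\mathcal Z^\top\mathcal Z)^{-1}\mathcal Z^\top\Sigma\mathcal Z(\mathcal Z^\top\mathcal Z)^{-1}\big).$$

*Here $\Sigma:=\operatorname{Var}(\varepsilon_i\otimes H_0^{-1/2}x_i)$, and $\mathcal Z$ has $\kappa$-th column $\operatorname{vec}\big(M_{H_0^{1/2}\Gamma}(\operatorname{plim}A_\kappa)M_F\big)$.*

The limit has the form obtained by Higgins (2021), but holds without the rank $2R+1$ condition. Since $F$ is arbitrary, individual effects and individual trends are covered. The result is pointwise, and Theorem 2 shows that it cannot be made uniform over $\mathcal P_n(c)$ when $N>1$.

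## 6 Further Matter

### 6.1 Confidence Sets

Inverting the objective function gives valid confidence sets without identification, as in Stock and Wright (2000). Theorem 1 shows that these sets are also small.

Let $w_i^\top$ be the $i$-th row of $\mathcal W$, and let $u_i(\theta)$ stack $y_{it}-\sum_\kappa\theta_\kappa z_{\kappa it}$ over $t\ge t_0$. Let $\hat\Sigma(\theta)$ be the sample covariance matrix of $u_i(\theta)\otimes(\mathcal W^\top\mathcal W/n)^{-1/2}w_i$. Write $\hat c(\theta)$ for the $1-a$ quantile of the squared norm of a $\mathcal N(0,\hat\Sigma(\theta))$ vector, and define

$$\hat\Theta:=\{\theta\in\Theta:n\mathcal Q(\theta)\le\hat c(\theta)\}.$$

**Proposition 2.** *Consider the structures with $\theta^0\in\Theta$, i.i.d. units, at most $R$ fixed factors, and $\mathbb E[w_i\varepsilon_{it}]=0$ for $t\ge t_0$. Suppose that the observables have sixth moments at most $c$, that $\|(\mathbb E[w_iw_i^\top])^{-1}\|\le c$, and that $\operatorname{tr}\operatorname{Var}(u_i(\theta^0)\otimes w_i)\ge1/c$. Uniformly over these structures, $\Pr(\theta^0\in\hat\Theta)\ge1-a-o(1)$ and*

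$$1_{\mathcal E}\sup_{\theta\in\hat\Theta}\prod_{j=1}^N\|\hat\theta_j-\theta\|=O_p(n^{-1/2}).$$

Thus, on $\mathcal E$, the set $\hat\Theta$ is covered by $N$ balls of radius $O_p(n^{-1/(2N)})$.

### 6.2 Low Rank Covariates

Suppose that the only regressor is strictly exogenous with rank $\rho<T$. An example is a treatment indicator with $\rho$ distinct adoption dates. Taking $\mathcal W$ to be a basis of its column space, Theorem 1 applies under CS(i) with $N=\lfloor\rho/(\rho-R)\rfloor$, provided $\rho>R$. In contrast to the low rank result in Higgins (2021), the factors need not be strong and their exact number need not be known.

## 7 Conclusion

When the transformed regressors have rank above $R$ but not above $2R$, the data still confine the coefficients to shrinking neighbourhoods of a few points. Deflating the PC objective function finds those points. For strictly exogenous covariates, and for one predetermined covariate, it does so with the shortest possible list and at the minimax rate.

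Two questions remain open. With a lagged outcome and $T\le2R+1$, the minimax exponent has only been placed between $1/(2N)$ and $1/(2L^2)$. With several predetermined covariates, Theorem 1 applies, but no matching lower bound on the rate has been proved.

## Appendix A. Proofs for Section 3

### A.1 Approximate Joint Eigenvalues

**Lemma A.1.** *Let $J_1,\dots,J_p$ be linear operators of norm at most $C$ on a Euclidean space of dimension $D$. They need not commute. Suppose that for each $\theta\in\Theta$ there is a subspace $\mathbb V_\theta$ of dimension $e\ge1$ such that*

$$\|J_\kappa v-\theta_\kappa v\|\le C\,\mathcal Q(\theta)^{1/2}\|v\|\quad\text{for all }v\in\mathbb V_\theta\text{ and all }\kappa.$$

*Then the conclusion of Proposition 1 holds with $N=\lfloor D/e\rfloor$.*

**Proof.** Given the $N+1$ points, put $s_j:=\mathcal Q(\theta_j)^{1/2}$ and $\omega_j:=\prod_{i\ne j}\|\theta_j-\theta_i\|$. Since $(N+1)e>D$, there are $v_l\in\mathbb V_{\theta_l}$, not all zero, with $\sum_lv_l=0$.

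Fix $j$. For $i\ne j$, let $u_i:=(\theta_j-\theta_i)/\|\theta_j-\theta_i\|$ and define

$$g_i(\theta):=u_i^\top(\theta-\theta_i),\qquad G_i:=\sum_\kappa u_{i\kappa}(J_\kappa-\theta_{i\kappa}I).$$

For every $l$, $\|G_iv_l-g_i(\theta_l)v_l\|\le Cs_l\|v_l\|$. Bounds of this form are preserved under products, because

$$\|GG'v-gg'v\|\le\|G\|\,\|G'v-g'v\|+|g'|\,\|Gv-gv\|.$$

Hence $G:=\prod_{i\ne j}G_i$, taken in any order, and $g:=\prod_{i\ne j}g_i$ satisfy $\|Gv_l-g(\theta_l)v_l\|\le Cs_l\|v_l\|$.

Now $g(\theta_j)=\omega_j$, $g(\theta_l)=0$ for $l\ne j$, and $\sum_lGv_l=0$. Therefore $\omega_j\|v_j\|\le C\sum_ls_l\|v_l\|$. Summing over $j$ gives $\sum_j\omega_j\|v_j\|\le C\sum_js_j\|v_j\|$, so $\omega_j\le Cs_j$ for some $j$. ∎

### A.2 Proof of Proposition 1

**Under CS(ii).** Put $d:=T-R$. By (2.2), the matrix $\hat\Pi$ is bounded. The span of the last $d$ right singular vectors of $A(\beta)$ is a subspace on which $\|\hat\Pi_kv-\beta_kv\|\le C\mathcal Q(\beta)^{1/2}\|v\|$ for all $k$. Apply Lemma A.1 with $J_k=\hat\Pi_k$, $D=T$ and $e=d$.

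**Under CS(i).** If $\rho>2R$, Weyl's inequality gives

$$\|\theta_1-\theta_2\|/c\le\sigma_{2R+1}\big(A(\theta_1)-A(\theta_2)\big)\le\mathcal Q(\theta_1)^{1/2}+\mathcal Q(\theta_2)^{1/2}, \tag{A.1}$$

which is the claim for $N=1$. For $\rho\le2R$, the following result is used.

*Atkinson's theorem* (Atkinson, 1972, Chapter 8). Let $M_{l\kappa}$, for $l,\kappa=1,\dots,p$, be square matrices of a common order. Define
$$\Delta:=\sum_\pi\operatorname{sgn}(\pi)\,M_{1\pi(1)}\otimes\cdots\otimes M_{p\pi(p)},$$
with the sum taken over permutations. Then $\Delta$ is singular if and only if some nonzero $\delta\in\mathbb C^p$ makes $\sum_\kappa\delta_\kappa M_{l\kappa}$ singular for every $l$.

*Step 1: reduction to square matrices.* For each complex $\delta\ne0$, $\det(U^\top(\delta\cdot A)V)$ is a nonzero polynomial in the matrices $U$ and $V$, each with $\rho$ columns. So for any finite set of such $\delta$, some real $(U,V)$ makes all of these determinants nonzero.

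Choose real pairs $(U_l,V_l)$, for $l=1,\dots,p$, in turn, and write $h_l(\delta):=\det(U_l^\top(\delta\cdot A)V_l)$. At stage $l$, consider the common zero set of $h_1,\dots,h_{l-1}$ in complex projective space of dimension $p-1$. Make $h_l$ nonzero at one point of each irreducible component of this set. Each stage lowers the dimension, so $h_1,\dots,h_p$ have no common zero.

Put $M_{l\kappa}:=U_l^\top A_\kappa V_l$ for $\kappa=0,\dots,p$. By Atkinson's theorem, $\Delta$ is invertible. The same $(U_l,V_l)$ keep $\Delta^{-1}$ bounded on a neighbourhood of $(A_1,\dots,A_p)$. The arrays satisfying CS(i) form a compact set, so finitely many choices suffice. Thus $U_l$, $V_l$ and $\Delta^{-1}$ can be taken uniformly bounded.

*Step 2: the operators.* Let $\Delta_\kappa$ be $\Delta$ with $M_{l\kappa}$ replaced by $M_{l0}$ for every $l$, and set $J_\kappa:=\Delta^{-1}\Delta_\kappa$. The operator determinant is multilinear and alternating in its columns. Hence $\Delta_\kappa-\theta_\kappa\Delta$ equals $\Delta$ with $M_{l\kappa}$ replaced by $M_l(\theta):=U_l^\top A(\theta)V_l$ for every $l$.

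Since $\sigma_{R+1}(M_l(\theta))\le C\mathcal Q(\theta)^{1/2}$, there is a subspace $\mathbb V_l$ of dimension $\rho-R$ on which $M_l(\theta)$ has norm at most $C\mathcal Q(\theta)^{1/2}$. Every term of $\Delta_\kappa-\theta_\kappa\Delta$ has some $M_l(\theta)$ in position $l$. Its norm on $\mathbb V_1\otimes\cdots\otimes\mathbb V_p$ is therefore at most $C\mathcal Q(\theta)^{1/2}$. Apply Lemma A.1 with $D=\rho^p$ and $e=(\rho-R)^p$.

**Under CS(iii).** Put $d:=T-R$, $P_k:=\hat\Pi_kE_+$ and $B_k:=\hat\Pi_kE_-$, so that $B_1=B$. These matrices are bounded.

The blocks of $H^{-1/2}(\delta\cdot A)$ are $\delta_\alpha B_k+\delta_{\beta_k}I_T$. For any $\delta\ne0$, either the first block has rank at least $T-1$, or another block is a nonzero multiple of $I_T$. By compactness, $\sigma_{T-1}(\delta\cdot A)\ge\|\delta\|/C$. If $T\ge2R+2$, the argument in (A.1) completes the proof.

Otherwise, work in the space $\mathbb S$ of skew-symmetric $T\times T$ matrices with the Frobenius norm. For a matrix $M$, define $\mathcal D_M\Omega:=M\Omega-\Omega M^\top$.

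The map $\mathcal D_B$ is injective on $\mathbb S$, a fact due to Taussky and Zassenhaus (1959). Indeed, $\operatorname{rank}(B-zI)\ge T-1$ for all complex $z$, so there is a real $w$ for which the vectors $w_i:=(B^\top)^iw$, $0\le i<T$, form a basis. If $B\Omega=\Omega B^\top$, then $w_i^\top\Omega w_j=w^\top\Omega(B^\top)^{i+j}w$. This is both symmetric and skew-symmetric in $(i,j)$, so $\Omega=0$. By compactness, $\mathcal D_B$ has a uniformly bounded left inverse $\mathcal D_B^+$ with values in $\mathbb S$.

With $\operatorname{skew}(M):=(M-M^\top)/2$, define operators on $\mathbb S$ by

$$J_\alpha:=\mathcal D_B^+\mathcal D_{P_1},\qquad J_{\beta_k}\Omega:=\operatorname{skew}\big(P_k\Omega-B_k(J_\alpha\Omega)\big).$$

Let $R_k:=P_k-\alpha B_k-\beta_kI_T$. By (2.2), every $R_k$ has norm at most $C\mathcal Q(\theta)^{1/2}$ on a common subspace of $\mathbb R^T$ of dimension $d$. Let $\mathbb V_\theta$ consist of the elements of $\mathbb S$ whose columns lie in that subspace. For $\Omega\in\mathbb V_\theta$,

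$$\|R_k\Omega\|_F=\|\Omega R_k^\top\|_F\le C\mathcal Q(\theta)^{1/2}\|\Omega\|_F.$$

Because $\mathcal D_I=0$,

$$J_\alpha\Omega-\alpha\Omega=\mathcal D_B^+\mathcal D_{R_1}\Omega,\qquad J_{\beta_k}\Omega-\beta_k\Omega=\operatorname{skew}\big(R_k\Omega-B_k(J_\alpha\Omega-\alpha\Omega)\big).$$

Lemma A.1 now applies with $D=T(T-1)/2$ and $e=d(d-1)/2$. ∎

### A.3 Proof of Theorem 1

Write $s(\theta):=(\mathcal Q(\theta)+\eta)^{1/2}$. Inequality (3.1) is trivial if $\theta$ is one of the estimates. Otherwise put $\theta_j:=\hat\theta_j$ for $j\le N$ and $\theta_{N+1}:=\theta$, and define

$$W_j:=s(\theta_j)\Big/\prod_{i\ne j}\|\theta_j-\theta_i\|.$$

Proposition 1 gives $\max_jW_j\ge1/C$. It remains to show that $W_{N+1}\ge1/C$.

Fix $j\le N$, and let $\theta_l$ be the point nearest to $\theta_j$ among those with $l>j$. By (2.3),

$$\frac{s(\theta_j)}{\prod_{i<j}\|\theta_j-\theta_i\|}\le\frac{s(\theta_l)}{\prod_{i<j}\|\theta_l-\theta_i\|}.$$

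For $i>j$ with $i\ne l$, the triangle inequality gives $\|\theta_l-\theta_i\|\le2\|\theta_j-\theta_i\|$. Hence $W_j\le2^NW_l$. Repeating this step reaches the index $N+1$ in at most $N$ moves, so $W_j\le2^{N^2}W_{N+1}$. This proves (3.1).

By (2.1), Assumption MD and the Eckart–Young theorem, $\mathcal Q(\theta^0)\le\|\tilde\varepsilon\|_F^2/n$. By Assumption ER, $\mathbb E\|\tilde\varepsilon\|_F^2\le cmT$. Together these give (3.2). ∎

## Appendix B. Proof of Theorem 2

Put $d:=\rho-R$, so that $dL\le\rho$. Fix an interior point $\theta^*$ of $\Theta$ with $\beta_1^*\ne0$.

### B.1 A Testing Argument

**Lemma B.1.** *Suppose that for $h\in[0,h_0]$ the class $\mathcal P_n(c)$ contains a structure with coefficient $\theta(h)$ and data distribution $\mathbb P_h$, where*

$$\|\theta(h)-\theta(h')\|\ge|h-h'|/C,\qquad\mathrm{TV}(\mathbb P_h,\mathbb P_0)\le C\sqrt n\,h^{N_*}.$$

*Then Theorem 2(ii) holds.*

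**Proof.** Let $M:=\lceil2J/a\rceil$ and $h_n:=(a/(2C\sqrt n))^{1/N_*}$. The open balls of radius $h_n/(2CM)$ around $\theta(lh_n/M)$, for $l=1,\dots,M$, are disjoint. At most $J$ of them contain an estimate. So under $\mathbb P_0$, some ball contains an estimate with probability at most $a/2$. Under the structure at its centre, this probability is at most $a$. ∎

### B.2 Three Gaussian Families

Each family of data distributions is indexed by a matrix $\Pi$ in a bounded set.

**Cases SE and DY.** Let $y_t=\mathcal X\pi_t+u_t$, where $\pi_t$ are the columns of $\Pi$. The entries of $u_1,\dots,u_T$ are independent standard normal and independent of $\mathcal X$. In Case DY set $u_0=0$. Suppose that

$$\operatorname{rank}(\Pi S(\alpha)-\beta\otimes I_T)\le R. \tag{B.1}$$

Then (1.1) holds with coefficient $\theta$, with $\Lambda F^\top=\mathcal X(\Pi S(\alpha)-\beta\otimes I_T)$, and with $\varepsilon_t=u_t-\alpha u_{t-1}$. In Case SE the error is simply $u_t$.

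**Case PD.** Omit the index $i$. For a $\rho\times\rho$ matrix $\Pi$, let $y_t=g_t^\top\Pi\xi_t+\tau e_t$, where $e\sim\mathcal N(0,I_T)$ is independent of $\xi$. Suppose that

$$\operatorname{rank}(\Pi-\beta I_\rho)\le R. \tag{B.2}$$

Write $\Pi-\beta I_\rho=UV^\top$ with bounded $\rho\times R$ matrices $U$ and $V$. Set $f_t:=U^\top g_t$ and $\lambda:=V^\top\xi_T+\zeta$. Here $(\zeta,e)$ is mean zero Gaussian and independent of $\xi$, with

$$\operatorname{Var}(\zeta)=I_R,\qquad\operatorname{Cov}(\zeta,e_t)=\tau^{-1}\big(I_R+V^\top\operatorname{Var}(\xi_T-\xi_t)V\big)f_t.$$

One sufficiently large $\tau$ makes this a valid covariance matrix for all the $(\Pi,\beta)$ considered. The implied error is

$$\varepsilon_t=y_t-\beta x_t-\lambda^\top f_t=\tau e_t-f_t^\top\zeta-f_t^\top V^\top(\xi_T-\xi_t).$$

It is uncorrelated with $x_1,\dots,x_t$ by the martingale property, and with $\lambda$ by construction. Normality gives $\mathbb E[\varepsilon_t\mid x_1,\dots,x_t,\lambda]=0$.

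**Common properties.** In each family the distribution of the data depends only on $\Pi$. Given $\mathcal X$ or $\xi$, changing $\Pi$ shifts a normal mean. The Kullback–Leibler divergence between two members is thus at most $Cn\|\Pi-\Pi'\|^2$. By Pinsker's inequality, their total variation distance is at most $C\sqrt n\|\Pi-\Pi'\|$.

Assumptions MD and ER hold by construction. For a large enough $c$, Assumption DS and Chebyshev's inequality give $\Pr(\mathcal E)\ge1-c/n$. In Case DY this requires $\Pi_1E_-$ to lie near a fixed matrix with distinct eigenvalues, which is arranged below.

### B.3 Cases SE and PD

For an $L\times L$ matrix $G$, let $\bar G$ be the $\rho\times\rho$ block diagonal matrix with $d$ copies of $G$, padded with zeros. In Case PD take $\Pi=\beta^*I_\rho+\bar G$. In Case SE add $\bar G$ to the first block of $\beta^*\otimes I_T$. If $h$ is a real eigenvalue of $G$, then (B.1) or (B.2) holds at $\theta(h):=\beta^*+(h,0,\dots,0)^\top$.

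For part (i), let $G$ be diagonal with $L$ small distinct entries.

For part (ii), let $G_h$ have ones on the superdiagonal, $h^L$ in position $(L,1)$, and zeros elsewhere. Its characteristic polynomial is $z^L-h^L$, and $\|G_h-G_0\|=h^L$. Lemma B.1 applies.

### B.4 Case DY

Call a real $T\times T$ pencil $P(x,y)=P_0+xP_1+yP_2$ *admissible* if $\det(xP_1+yP_2)$ is a product of $T$ pairwise non-proportional complex linear forms.

**Step 1: every admissible pencil arises from a dynamic panel.** Choose a rotation $O$ neither of whose columns is a zero of $\det(xP_1+yP_2)$. For $\nu>0$, substitute

$$(x,y)^\top=\nu\,O\,(\alpha-\alpha^*,\ \beta_1-\beta_1^*)^\top.$$

The pencil becomes $D_0-\alpha D_1-\beta_1D_2$, with $D_1$ and $D_2$ invertible. The matrix $D_1^{-1}D_2$ does not depend on $\nu$ and has distinct eigenvalues. Moreover,

$$M:=D_1^{-1}D_0=\alpha^*I+\beta_1^*D_1^{-1}D_2+O(1/\nu).$$

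For large $\nu$, $M$ therefore has distinct eigenvalues. So there is a real $v$ for which $V:=(v,Mv,\dots,M^{T-1}v)$ is invertible. Setting $\Pi_1:=(D_2V)^{-1}D_1(v,Mv,\dots,M^Tv)$ gives

$$\Pi_1S(\alpha)-\beta_1I_T=(D_2V)^{-1}P(x,y)V.$$

The matrix $\Pi_1E_-=V^{-1}D_2^{-1}D_1V$ has distinct eigenvalues, as required in Section B.2.

For $k\ge2$ take $\Pi_k:=(\beta_k^*/\beta_1^*)\Pi_1$ and $\beta_k:=(\beta_k^*/\beta_1^*)\beta_1$. Then (B.1) holds wherever $P(x,y)$ has corank at least $d$. For large $\nu$, any given bounded set of points $(x,y)$ corresponds to points in $\Theta$.

**Step 2: building blocks.** Let $r$ and $q$ be polynomials of degree $L$ with real roots, with $r$ monic. There is an $L\times L$ pencil with determinant $r(x)-q(y)$. Put the linear factors of $r$ on the diagonal. Add those of $q$ in positions $(1,2),\dots,(L-1,L),(L,1)$, with one of them suitably scaled.

Take a direct sum of $d$ such blocks whose polynomials $q_i$ have distinct leading coefficients $b_i$. The leading forms $x^L-b_iy^L$ have no repeated or common factor. Adding $T-dL$ scalar blocks with new linear forms gives an admissible pencil.

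**Step 3: part (i).** Let $r$ be monic with $L$ distinct real roots, and take $q_i=ir$ for $i=1,\dots,d$. All $d$ blocks are singular at the $L^2$ points where $r(x)=r(y)=0$.

If $T=R+2$, then $d=2$. Take a diagonal pencil defining $T$ lines in general position. It has corank two at $T(T-1)/2$ points.

If $T=2R+1$, then $T=2d-1$. Take the scalar blocks $x$, $y$ and $x+y-1$, together with $d-2$ blocks of determinant $x(x-1)-(i+1)y(y-1)$, for $i=1,\dots,d-2$. This pencil is admissible and has corank $d$ at $(0,0)$, $(1,0)$ and $(0,1)$.

**Step 4: part (ii).** Let $r(x)=x^L$ and $q(y)=y(y-1)\cdots(y-L+1)$. Take $q_i(y)=q(y)+\epsilon_iy^L$, with the $\epsilon_i$ distinct and small enough that each $q_i$ has $L$ distinct real roots.

For small $h$, the equation $q(y)=h^L$ has a solution $y(h)=O(h^L)$. Let $\theta(h)$ correspond to $(h,y(h))$. At this point, block $i$ has determinant

$$-\epsilon_iy(h)^L=O(h^{L^2}).$$

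At the origin each block has rank exactly $L-1$, so its smallest singular value at $(h,y(h))$ is $O(h^{L^2})$. There are $d$ blocks, and hence

$$\sigma_{R+1}\big(\Pi S(\alpha(h))-\beta(h)\otimes I_T\big)\le Ch^{L^2}.$$

Adding some matrix $E_h$ with $\|E_h\|\le Ch^{L^2}$ therefore reduces the rank to at most $R$. The matrix $S(\alpha)$ has a left inverse $S(\alpha)^+$ that is bounded on $\Theta$. So $\Pi+E_hS(\alpha(h))^+$ satisfies (B.1) at $\theta(h)$ and lies within $Ch^{L^2}$ of $\Pi$. Lemma B.1 applies with $N_*=L^2$. ∎

## Appendix C. Proofs for Sections 5 and 6

### C.1 Proof of Theorem 3

Put $d:=T-R$ and $\Pi:=\operatorname{plim}\hat\Pi$. Then $\hat\Pi-\Pi=O_p(n^{-1/2})$, and

$$\Pi S(\alpha)-\beta\otimes I_T=\Gamma F^\top-Z(\theta-\theta^0),\qquad Z(\delta):=\delta_\alpha\Pi E_-+\delta_\beta\otimes I_T.$$

Let $F^\perp$ be the orthogonal complement of the columns of $F$. The map $(\Gamma,\pi_0)\mapsto\Pi$ is an affine bijection onto

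$$\mathcal A:=\{\Pi:\Pi S(\alpha^0)v=\beta^0\otimes v\text{ for all }v\in F^\perp\}.$$

Elements of $\mathcal A$ are prescribed on $\mathbb W:=S(\alpha^0)F^\perp$ and are free on a complement of it.

Identify a vector $v$ with the polynomial $\sum_tv_tz^{t-1}$. Then $S(\alpha)$ is multiplication by $z-\alpha$, and $E_-$ leaves polynomials unchanged. The argument is given for Case DY. For Case SE, replace $z-\alpha$ and $z-\alpha^0$ by $1$ and set $\delta_\alpha=0$.

**Step 1: no second solution.** Suppose that $\Pi\in\mathcal A$ satisfies $\Pi S(\alpha)v=\beta\otimes v$ on a $d$-dimensional subspace $\mathbb V$, for some $\theta\ne\theta^0$.

Then $S(\alpha)\mathbb V\cap\mathbb W=\{0\}$. Otherwise $(z-\alpha)v=(z-\alpha^0)v'$ for some nonzero $v\in\mathbb V$ and some $v'\in F^\perp$. Applying $\Pi$ gives $\beta\otimes v=\beta^0\otimes v'$, and hence $(z-\alpha^0)\beta=(z-\alpha)\beta^0$. As $\beta^0\ne0$, this forces $\theta=\theta^0$.

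For each $(\theta,\mathbb V)$, the set of such $\Pi$ is thus empty or of codimension $dTK$ in $\mathcal A$. The pairs $(\theta,\mathbb V)$ have dimension $p+dR$, which is less than $dTK$ by AD(iii). All these sets are semialgebraic, and projection does not raise dimension (Bochnak, Coste and Roy, 1998, Section 2.8). So the $\Pi$ that admit a second solution form a null set.

**Step 2: no degenerate direction.** Suppose there are a unit vector $\delta$, a $d$-dimensional subspace $\mathbb V\subset F^\perp$ and a linear map $\Psi$ from $\mathbb V$ to the column space of $F$, such that

$$Z(\delta)v=\Gamma F^\top\Psi v\quad\text{for }v\in\mathbb V. \tag{C.1}$$

With $w(v):=S(\alpha^0)\Psi v-\delta_\alpha E_-v$, this reads $\Pi w(v)=\beta^0\otimes\Psi v+\delta_\beta\otimes v$.

No nonzero $v\in\mathbb V$ has $w(v)\in\mathbb W$. To see this, suppose $w(v)=S(\alpha^0)v'$ with $v'\in F^\perp$. Then $u:=\Psi v-v'$ satisfies $(z-\alpha^0)u=\delta_\alpha v$ and $\beta^0\otimes u+\delta_\beta\otimes v=0$. It follows that $\delta_\alpha\beta^0+(z-\alpha^0)\delta_\beta=0$, so $\delta=0$, a contradiction.

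The set of $\Pi$ satisfying (C.1) is again empty or of codimension $dTK$. The triples $(\delta,\mathbb V,\Psi)$ have dimension $(p-1)+d(R-R^0)+dR^0<dTK$. Hence (C.1) has a solution only for $\Pi$ in a null set. Exclude both null sets, together with the one on which $\Gamma$ lacks full column rank.

**Step 3: the rate.** The claim is that, on $\Theta$,

$$\sigma_{R+1}(\Pi S(\alpha)-\beta\otimes I_T)\ge\|\theta-\theta^0\|/C.$$

If this fails, Step 1 and compactness give $t_j\downarrow0$, unit vectors $\delta_j\to\delta$, and $T\times d$ matrices $V_j\to V$ with orthonormal columns, such that

$$\Gamma F^\top V_j-t_jZ(\delta_j)V_j=o(t_j).$$

In the limit, $F^\top V=0$ and $M_\Gamma Z(\delta)V=0$. This is (C.1), which has been excluded. The claim and (2.2) now give

$$\|\hat\theta_1-\theta^0\|\le O_p(1)\,\mathcal Q(\hat\theta_1)^{1/2}+O_p(n^{-1/2}).$$

Since $\mathcal Q(\hat\theta_1)\le\mathcal Q(\theta^0)=O_p(1/n)$, part (i) follows.

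**Step 4: the distribution.** Let $R=R^0$. The matrix $G_n:=n^{-1/2}\tilde\Lambda F^\top$ converges in probability to $H_0^{1/2}\Gamma F^\top$, which has rank $R$. For a matrix $G$ of rank $R$ with $\sigma_R(G)$ bounded below, the standard perturbation expansion (as in Moon and Weidner, 2015) is

$$\sum_{r>R}\sigma_r^2(G+E)=\|M_GEM_{G^\top}\|_F^2+O(\|E\|^3).$$

Apply it with $G=G_n$ and $E=(\tilde\varepsilon-h\cdot A)/\sqrt n$. Uniformly over bounded $h$,

$$n\mathcal Q(\theta^0+h/\sqrt n)-n\mathcal Q(\theta^0)=-2h^\top\mathcal Z^\top\operatorname{vec}(\tilde\varepsilon)+h^\top\mathcal Z^\top\mathcal Zh+o_p(1).$$

Step 2 with $\mathbb V=F^\perp$ shows that $\mathcal Z$ has full column rank. With part (i), this gives

$$\sqrt n(\hat\theta_1-\theta^0)=(\mathcal Z^\top\mathcal Z)^{-1}\mathcal Z^\top\operatorname{vec}(\tilde\varepsilon)+o_p(1).$$

Finally, $\operatorname{vec}(\tilde\varepsilon)\xrightarrow{d}\mathcal N(0,\Sigma)$ by the central limit theorem. ∎

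### C.2 Proof of Proposition 2

Write $u_i:=u_i(\theta^0)$. The matrix $\mathbb E[w_iu_i^\top]$ has rank at most $R$, so

$$n\mathcal Q(\theta^0)\le\Big\|(\mathcal W^\top\mathcal W/n)^{-1/2}\,n^{-1/2}\sum_i\big(w_iu_i^\top-\mathbb E[w_iu_i^\top]\big)\Big\|_F^2.$$

Any sequence of structures has a subsequence along which $\mathbb E[w_iw_i^\top]$ and $\operatorname{Var}(u_i\otimes w_i)$ converge. Along it, the moment bound gives $\hat\Sigma(\theta^0)\xrightarrow{p}\Sigma_\infty\ne0$. By Lyapunov's theorem, the right-hand side converges in distribution to the squared norm of a $\mathcal N(0,\Sigma_\infty)$ vector. That law has a continuous distribution function which is strictly increasing on $(0,\infty)$. This proves the coverage claim.

By Markov's inequality, $\sup_\theta\hat c(\theta)\le\sup_\theta\operatorname{tr}\hat\Sigma(\theta)/a$, which is uniformly $O_p(1)$. The second claim follows from (3.1). ∎
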